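\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\MQ}{\mathcal{Q}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Explore}{\textsc{Explore}}
\newcommand{\Bisect}{\textsc{Bisect}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of $\sqrt{n}$-Regret for Markov Decision Processes\\ with Low Bellman Rank}
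\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Peng, Wang and Zhou showed that a Markov decision process with a realizable class $\MF$ of value functions and low Bellman rank can be learned with $\sqrt n$ regret. We give a short, self-contained proof of their theorem. Our algorithm, Stop-Loss Elimination (\textsf{SLE}), ends every experiment as soon as the collected reward falls behind an optimistic target by a fixed amount. This rule caps the cost of an experiment whichever policies it plays, and it also selects the precision of the estimates. The regret analysis thus reduces to counting experiments. With Bellman rank $M$, $A$ actions and horizon $H$, the regret is $\tilde O(\sqrt{M^2AH^3n\ln|\MF|})$, which improves on the original $\tilde O(\sqrt{M^2AH^4n\ln^3|\MF|})$.
\end{abstract}

\section{Introduction}

Let $\mathcal M=(\MX,\MA,H,p,r)$ be an episodic Markov decision process (MDP) whose state space is a disjoint union of layers $\MX_1,\dots,\MX_H$ and whose action set has size $A$. In layer $h$ the learner sees $x_h\in\MX_h$, picks $a_h\in\MA$, receives $r_h\sim r(x_h,a_h)$, and moves to $x_{h+1}\sim p(x_h,a_h)$. The value of a policy $\pi$ is $R(\pi):=\E_\pi[\sum_{h=1}^H r_h]$, and $\pi^*$ is an optimal policy. The learner knows neither $p$ nor $r$. It plays policies $\pi^{(1)},\dots,\pi^{(n)}$ in $n$ episodes, and its \emph{regret} is $\sum_{i=1}^n\big(R(\pi^*)-R(\pi^{(i)})\big)$.

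\subsection{Function approximation}

The state space may be arbitrarily large, so the learner is given a finite class $\MF$ of hypotheses $f:\MX\times\MA\to[0,1]$. Each hypothesis has a greedy policy and a predicted value,
\[
\pi_f(x):=\arg\max_{a}f(x,a),\qquad V_f(x):=\max_a f(x,a).
\]
Ties are broken by a fixed order on $\MA$, and $V_f(x_{H+1}):=0$.

\begin{assumption}[Realizability]\label{asmp:real}
The optimal action-value function, denoted $f^*$, belongs to $\MF$.
\end{assumption}

\subsection{Bellman error and Bellman rank}

The Bellman error of $f$ at a state $x\in\MX_h$, and its average under a roll-in policy $\pi$, are
\[
e_f(x):=\E\big[V_f(x_h)-r_h-V_f(x_{h+1})\,\big|\,x_h=x,\ a_h=\pi_f(x)\big],\qquad
\ME(f,\pi,h):=\E_\pi[e_f(x_h)].
\]
Bellman's equation gives $e_{f^*}\equiv0$. The following structural condition was introduced in \cite{olive}.

\begin{assumption}[Bellman rank]\label{asmp:rank}
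For each $h\in[H]$ there are maps $\nu_h,\xi_h:\MF\to\R^M$ such that, for all $f,g\in\MF$,
\[
\ME(f,\pi_g,h)=\langle\nu_h(g),\xi_h(f)\rangle\qquad\text{and}\qquad\|\nu_h(g)\|_2\|\xi_h(f)\|_2\le\zeta .
\]
\end{assumption}
The learner knows $M$ and $\zeta$, but not the maps.

\subsection{From PAC-learning to regret}

Under these assumptions, the \textsf{OLIVE} algorithm of \cite{olive} finds an $\varepsilon$-optimal policy from $\tilde O(M^2AH^3\ln|\MF|/\varepsilon^2)$ episodes. Running it and then committing to its output gives regret of order $n^{2/3}$. The \textsf{AVE} algorithm of Dong, Peng, Wang and Zhou attains the rate $\sqrt n$, under the further conventions listed in Sec.~\ref{sec:additional}. Write $P:=MH\zeta/\epsilon$.

\begin{theorem}[{\cite[Theorem 5.9]{ave}}]\label{thm:ave}
For all $\epsilon,\delta\in(0,1/2]$ there is an algorithm whose regret over $n$ episodes is, with probability at least $1-\delta$,
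\[
O\big(M^2AH^4\ln^2(P)\ln^3(|\MF|)\ln(P/\delta)/\epsilon+n\epsilon\big).
\]
Tuning $\epsilon$ and $\delta$ gives expected regret $\tilde O(\sqrt{M^2AH^4n\ln^3|\MF|})$.
\end{theorem}

The purpose of this paper is to prove Theorem~\ref{thm:ave} simply. The proof also gives a slightly better bound.

\begin{theorem}[Our result, informal]\label{thm:informal}
Under the same assumptions, Theorem~\ref{thm:ave} holds with $H^3$ in place of $H^4$, and the expected regret can be made $\tilde O(\sqrt{M^2AH^3n\ln|\MF|})$.
\end{theorem}

The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\begin{remark}[online-to-batch conversion]
The uniform mixture of the policies played by our algorithm is $\varepsilon$-optimal in expectation after $\tilde O(M^2AH^3\ln|\MF|/\varepsilon^2)$ episodes. This matches the sample complexity of \textsf{OLIVE}.
\end{remark}

\subsection{Notations}

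We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for a universal constant $C$. The notation $\tilde O$ also hides poly-logarithmic factors in $M,A,H,\zeta$ and $n$ (or $1/\varepsilon$). To keep logarithms positive we take $|\MF|\ge2$ and $\zeta\ge1$. The concatenation $g\circ_hf$ is the function that equals $g$ on layers $1,\dots,h-1$ and equals $f$ on layers $h,\dots,H$. Finally, we set
\[
z_h(f,g):=\E_{\pi_g}\Big[V_f(x_h)-\sum_{k=h}^H r_k\Big],\qquad z_{H+1}(f,g):=0 .
\]
This is the amount by which $f$, consulted at layer $h$, promises more than $\pi_g$ goes on to collect.

\section{Technical overview}

\subsection{An overview of \textsf{OLIVE} and \textsf{AVE}}

\textsf{OLIVE} keeps a set $\MG$ of surviving hypotheses and picks the most optimistic $g\in\MG$. If $\pi_g$ earns less than $g$ predicts, then $\ME(g,\pi_g,h)$ is large for some $h$. The algorithm then takes uniformly random actions in layer $h$, estimates $\ME(f,\pi_g,h)$ for all $f\in\MG$, and removes the hypotheses with large error. By a volumetric argument, this happens $\tilde O(M)$ times per layer. Two difficulties arise when regret is counted.
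\begin{enumerate}
\item[(C1)] A policy that loses $u$ per episode may be played only about $1/u^2$ times, and $u$ is unknown.
\item[(C2)] Uniformly random actions are too costly. Exploring from $g$ should not cost much more than playing $\pi_g$.
\end{enumerate}
\textsf{AVE} handles (C1) with a ladder of precisions in each of its four procedures. It handles (C2) by switching at layer $h$ to a random surviving hypothesis, drawn from a minimax design \cite{dudik,agarwal}. At every precision it checks the design before using it. If the check fails, it locates a faulty hypothesis by binary search and recurses. Much of the proof in \cite{ave} passes preconditions among these procedures, in order to certify that each policy about to be played is good enough for the current precision.

\subsection{High-level ideas of our analysis}

\paragraph{Regret can be observed, so it need not be certified.} While $f^*\in\MG$, the known number $U=\max_{f\in\MG}V_f(x_1)$ is at least $R(\pi^*)$. We end each experiment when its total reward falls behind the rate $U-\epsilon$ by a budget $B\approx1/\epsilon$. An experiment then costs at most $B+1$ beyond $\epsilon$ per episode, whatever it plays. If it never ends, that is harmless. If it ends with average shortfall $u$, it has lasted at least $B/u\gtrsim1/u^2$ episodes, which suffices to estimate everything to within a small fraction of $u$. This settles (C1) with no ladder, and it lets us explore with no prior check.

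\paragraph{If exploring from $g$ is costly, move to a worse policy.} We explore with the surviving hypotheses that promise about as much as $\pi_g$ collects, or more. If the shortfall of exploration is comparable to that of $g$, the estimates are precise enough for elimination. Otherwise, some policy played during exploration has at least twice the shortfall of $g$. That policy broke its promise, so it has a large Bellman error and can take the place of $g$. The shortfall can double only $\log_2(1/\epsilon)$ times, which settles (C2).

\paragraph{The exploration distribution can be learned while it is used.} After each episode we raise the weight of the hypotheses whose action was unlikely to be played. This bounds the total variance of every estimate along every sequence of states. No minimax design, and no deviation bound for such a design, is needed.

\subsection{Additional assumptions}\label{sec:additional}

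The next assumption collects the two additional assumptions of \cite{ave}.
\begin{assumption}\label{asmp:extra}
The initial state $x_1$ is fixed and known, and $g\circ_hf\in\MF$ for all $f,g\in\MF$ and $h\in[H]$.
\end{assumption}
Rewards are normalized as in \cite{olive}, and implicitly in \cite{ave}: almost surely, $r_h\ge0$ and $\sum_hr_h\le1$.

\section{Related work}

The closest work is \cite{ave}, and we know of no other proof of Theorem~\ref{thm:ave}. The $\sqrt n$ regret bound of \cite{golf} requires Bellman completeness and a state-action version of the rank condition. The bilinear classes of \cite{bilinear} come with PAC guarantees. Without completeness, the model-free methods of \cite{foster} and \cite{liu} give regret of order $n^{5/6}$ and $n^{7/9}$, respectively, for off-policy bilinear classes such as the one studied here.

Several of our ingredients are borrowed. Optimism, elimination by average Bellman error, and the volumetric count are from \cite{olive}. From \cite{ave} we keep three ideas: exploring with a mixture of surviving hypotheses, first discarding those with low predicted value, and restarting from a bad member of the mixture found by binary search.

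Sampling until a sum reaches a threshold is a classical way to obtain relative error \cite{dagum}. Abandoning an optimistic policy when its rewards fall short of its promise appears, for example, in \cite{maillard}. Our estimator uses implicit exploration \cite{kocak}. Our weight update resembles the variance bonus of Exp4.P \cite{exp4p}, and multiplicative weights are used to build low-variance exploration distributions in \cite{erez}. The determinant calculation in Appendix~\ref{app:volume} is the standard step in ellipsoidal rounding \cite{khachiyan}. Our contribution is to let one stopping rule govern all experiments, which removes the multi-precision recursion of \cite{ave} and the regret analysis of each procedure.

\section{The Stop-Loss Elimination (\textsf{SLE}) algorithm}

Given $\epsilon,\delta\in(0,1/2]$, we set
\begin{gather*}
T:=\big\lceil(1+2MH\ln(9P))(1+\log_2(1/\epsilon))\big\rceil,\qquad
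\ell:=\ln\frac{14TH|\MF|}{\delta},\qquad
\theta:=\frac1{90H\sqrt M},\qquad
\gamma:=\frac{\theta\epsilon}{10A},\\
B:=\frac{100A\ell}{\theta^2\epsilon},\qquad
s:=\big\lceil\log_2\min\{|\MF|,B/\epsilon\}\big\rceil,\qquad
B':=\frac{16s^2\ell}{\epsilon}.
\end{gather*}
Here $\theta$ is the relative precision of the estimates, and $T$ will bound the number of iterations.

\paragraph{Sessions.} The algorithm maintains a target $U\in[0,1]$ and plays all its episodes in \emph{sessions}. Let $G_i$ be the total reward of the $i$-th episode of a session. A session with \emph{budget} $b$ ends at the first $m$ for which
\[
\sum_{i=1}^m(U-G_i)\ge m\epsilon+b .
\]
It then \emph{reports} $u:=\frac1m\sum_{i=1}^m(U-G_i)$. Since each term is at most $1$, we have
\begin{equation}\label{eq:session}
m\epsilon+b\ \le\ mu\ \le\ m\epsilon+b+1 .
\end{equation}
In particular $u>\epsilon$. The algorithm halts, in mid-session if necessary, once $n$ episodes have been played.

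\begin{algorithm}[ht]
\caption{$\textsf{SLE}(\epsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State $\MG\gets\MF$;
\Loop \Comment{one \emph{round}}
  \State $g\gets\arg\max_{f\in\MG}V_f(x_1)$; \ $U\gets V_g(x_1)$; \ $h\gets1$;
  \Repeat \Comment{one \emph{iteration}}
    \State Play $\pi_g$ for a session with budget $B$, and let $u$ be its report;\label{line:play}
    \State Let $\hat z_k(f)$ be the session average of $V_f(x_k)-\sum_{j=k}^Hr_j$, for $f\in\MF$ and $k\le H+1$;
    \State $h\gets\arg\max_{k:\,h\le k\le H}\big(\hat z_k(g)-\hat z_{k+1}(g)\big)$;\label{line:layer}
    \State $\MG'\gets\{f\in\MG:\hat z_h(f)\ge-\theta u\}$;\label{line:prune}
    \State $(u',\mu,\hat\ME)\gets\Explore(g,h,\MG')$;
    \State \textbf{if} $u'>5u$ \textbf{then} $g\gets\Bisect(\mu)$;
  \Until{$u'\le5u$}
  \State $\MG\gets\{f\in\MG':|\hat\ME(f)|\le\theta u'\}$;\label{line:elim}
\EndLoop
\end{algorithmic}
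\end{algorithm}

\paragraph{The main algorithm.} Each round of Algorithm~\ref{alg:main} starts from the optimistic hypothesis and ends with one elimination. Both $\MG$ and $U$ stay fixed in between. An iteration plays $\pi_g$, selects a layer where $g$ has large Bellman error, and explores there. If $\MG$ or $\MG'$ ever becomes empty, the algorithm plays arbitrarily from then on. This does not happen on the high-probability event of Sec.~\ref{sec:analysis}.

\paragraph{The $\Explore(g,h,\MG')$ procedure.} This is a single session with budget $B$. Each $f\in\MG'$ starts with weight $1$. In episode $i$, draw $f_i\in\MG'$ with probability proportional to its weight, play $\pi_{g\circ_hf_i}$, and observe $(x_h^i,a_h^i,r_h^i,x_{h+1}^i)$. Let $W_i(a)$ be the fraction of the total weight carried by $\{f\in\MG':\pi_f(x_h^i)=a\}$. For each $f\in\MG'$, compute
\[
Y_i(f):=\frac{\mathbb I[a_h^i=\pi_f(x_h^i)]}{W_i(a_h^i)+\gamma}\big(V_f(x_h^i)-r_h^i-V_f(x_{h+1}^i)\big),\qquad
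\beta_i(f):=\frac{\gamma}{W_i(\pi_f(x_h^i))+\gamma},
\]
and multiply the weight of $f$ by $1+\beta_i(f)$. When the session ends, after $m$ episodes, return its report $u'$, the empirical distribution $\mu$ of $g\circ_hf_1,\dots,g\circ_hf_m$, and the estimates $\hat\ME(f):=\frac1m\sum_{i=1}^mY_i(f)$.

\paragraph{The $\Bisect(\mu)$ procedure.} While $|\supp\mu|>1$, split the support into two parts whose sizes differ by at most one, and let $\mu_1,\mu_2$ be $\mu$ conditioned on these parts. For $j=1,2$, run a session with budget $B'$ in which each episode plays the greedy policy of a fresh draw from $\mu_j$. Replace $\mu$ by the $\mu_j$ with the larger report. When a single hypothesis remains, return it.

\Bisect{} is called only when $u'>5u>5\epsilon$. By Eq.~\eqref{eq:session}, the preceding exploration then had $m\le(B+1)/(4\epsilon)\le B/\epsilon$ episodes. Hence $|\supp\mu|\le2^s$, and \Bisect{} uses at most $2s$ sessions.

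\section{The analysis}\label{sec:analysis}

We first show that the sub-procedures are accurate. We then bound the number of iterations, from which the regret bound follows. For the current target $U$, define the \emph{shortfall} of a hypothesis $g$, and of a distribution $\mu$ over hypotheses, by
\[
\Delta(g):=U-R(\pi_g)\le1,\qquad\Delta(\mu):=\E_{g\sim\mu}\Delta(g).
\]

\subsection{Analysis for sub-procedures}

Our only concentration tool is the following standard inequality. Its proof is in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:freedman}
Let $Y_1,Y_2,\dots$ be adapted to a filtration $(\mathcal H_i)_{i\ge0}$, and write $\E_i=\E[\,\cdot\mid\mathcal H_{i-1}]$. Let $\lambda>0$ satisfy $|\lambda Y_i|\le1$ for all $i$. With probability at least $1-2e^{-\ell}$, simultaneously for all $m$,
\[
\Big|\sum_{i=1}^m(Y_i-\E_iY_i)\Big|\le\lambda\sum_{i=1}^m\E_iY_i^2+\frac\ell\lambda .
\]
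\end{lemma}

We apply this lemma to a session conditionally on the history before it, and as if the session continued forever. Since the bound holds for all $m$, it holds at the random time when the session ends. Statements about the output of a session or procedure are understood to be vacuous if it does not end.

\begin{lemma}[Main lemma for sessions]\label{lem:session}
Let $\rho\in(0,1]$, and consider a session with budget $b\ge\ell/(\rho^2\epsilon)$. Let $Y_i\in[-1,1]$ be a statistic of its $i$-th episode, adapted as in Lemma~\ref{lem:freedman}. With probability at least $1-2e^{-\ell}$, the length $m$ and the report $u$ satisfy
$\big|\frac1m\sum_{i=1}^m(Y_i-\E_iY_i)\big|\le\rho u$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:freedman} with $\lambda=\rho\epsilon$ bounds the sum by $\rho\epsilon m+\ell/(\rho\epsilon)\le\rho(m\epsilon+b)$. By Eq.~\eqref{eq:session}, this is at most $\rho mu$.
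\end{proof}

Apply Lemma~\ref{lem:session} with $\rho=\theta$ to the session at Line~\ref{line:play}. Except with probability $2(H|\MF|+1)e^{-\ell}$,
\begin{equation}\label{eq:Z1}
|u-\Delta(g)|\le\theta u\qquad\text{and}\qquad|\hat z_k(f)-z_k(f,g)|\le\theta u\quad\text{for all }f\in\MF,\ k\in[H].
\end{equation}

\begin{lemma}[Main lemma for \Explore]\label{lem:explore}
Except with probability $2(2|\MF|+1)e^{-\ell}$, the output of $\Explore(g,h,\MG')$ satisfies
\begin{equation}\label{eq:Z2}
|u'-\Delta(\mu)|\le\theta u'\qquad\text{and}\qquad|\hat\ME(f)-\ME(f,\pi_g,h)|\le\theta u'\quad\text{for all }f\in\MG'.
\end{equation}
\end{lemma}
\begin{proof}
Given the past and $f_i$, the mean of $U-G_i$ is $\Delta(g\circ_hf_i)$. So the first claim follows from Lemma~\ref{lem:session}.

For the second claim, fix $f\in\MG'$ and write $Y_i=Y_i(f)$ and $\beta_i=\beta_i(f)\in[0,1]$. Episode $i$ multiplies the total weight by $1+\sum_aW_i(a)\gamma/(W_i(a)+\gamma)\le e^{A\gamma}$. It multiplies the weight of $f$ by $1+\beta_i\ge2^{\beta_i}$. Hence $2^{\sum_{i\le m}\beta_i}\le|\MF|e^{A\gamma m}$, which gives
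\begin{equation}\label{eq:beta}
\sum_{i=1}^m\beta_i\le\tfrac32(A\gamma m+\ell).
\end{equation}

Every episode follows $\pi_g$ before layer $h$, so $x_h^i$ is independent of the past and of $f_i$. Let $\E_i$ condition on the earlier episodes and on $x_h^i$, but not on $f_i$. Under this conditioning $a_h^i$ has law $W_i$, and therefore
\[
|Y_i|\le2/\gamma,\qquad\E_iY_i=(1-\beta_i)\,e_f(x_h^i),\qquad\E_iY_i^2\le4\beta_i/\gamma .
\]
We use Lemma~\ref{lem:freedman} twice with $\lambda=\gamma/2$: once for the $Y_i$, and once for the i.i.d.\ variables $e_f(x_h^i)\in[-2,2]$. This yields
\[
\Big|\sum_{i=1}^m\big(Y_i-(1-\beta_i)e_f(x_h^i)\big)\Big|\le2\sum_{i=1}^m\beta_i+\frac{2\ell}\gamma,\qquad
\Big|\sum_{i=1}^me_f(x_h^i)-m\,\ME(f,\pi_g,h)\Big|\le2\gamma m+\frac{2\ell}\gamma .
\]
Also $|\sum_i\beta_ie_f(x_h^i)|\le2\sum_i\beta_i$. Adding the three bounds, and using Eqs.~\eqref{eq:beta} and \eqref{eq:session}, we get
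\[
m\,|\hat\ME(f)-\ME(f,\pi_g,h)|\le4\sum_{i=1}^m\beta_i+2\gamma m+\frac{4\ell}{\gamma}
\le10A\gamma m+\frac{10\ell}\gamma=\theta(m\epsilon+B)\le\theta mu'.
\]
A union bound over $f$ completes the proof.
\end{proof}

\begin{lemma}[Main lemma for \Bisect]\label{lem:bisect}
Suppose $|\supp\mu|\le2^s$ and $\Delta(\mu)\ge0$. Except with probability $4se^{-\ell}$, the output $g'\in\supp\mu$ of $\Bisect(\mu)$ satisfies
\begin{equation}\label{eq:Z3}
\Delta(g')\ge\Delta(\mu)/2 .
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:session} with $\rho=1/(4s)$ to each of the at most $2s$ sessions. In each halving step, the two reports then satisfy $|u_j-\Delta(\mu_j)|\le\rho u_j$. Since $\mu$ is a mixture of $\mu_1$ and $\mu_2$, we have $\Delta(\mu)\le(1+\rho)\max_ju_j$. The retained half therefore has shortfall at least $(1-\rho)\max_ju_j\ge(1-2\rho)\Delta(\mu)$. There are at most $s$ steps, and $(1-2\rho)^s\ge1/2$.
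\end{proof}

\subsection{Regret analysis}

Let $G^{(i)}$ be the total reward of the $i$-th episode overall. By Lemma~\ref{lem:freedman} with $\lambda=\epsilon$, except with probability $2e^{-\ell}$,
\begin{equation}\label{eq:Z4}
\sum_{i=1}^n\big(G^{(i)}-R(\pi^{(i)})\big)\le n\epsilon+\ell/\epsilon .
\end{equation}
Let $\MZ$ be the event that Eq.~\eqref{eq:Z4} holds and that Eqs.~\eqref{eq:Z1}, \eqref{eq:Z2} and \eqref{eq:Z3} hold in each of the first $T$ iterations, counted across all rounds. Note that Eq.~\eqref{eq:Z2} supplies the condition $\Delta(\mu)\ge0$ of Lemma~\ref{lem:bisect}. Since $s\le|\MF|$, each iteration fails with probability at most $12H|\MF|e^{-\ell}$. Thus $\Pr[\MZ]\ge1-14TH|\MF|e^{-\ell}=1-\delta$.

\paragraph{Progress in one iteration.} We need three facts about $z$. For $f,g\in\MF$ and $g'=g\circ_hf$,
\begin{align}
z_h(f^*,g)&\ge0,\label{eq:za}\\
z_h(g,g)-z_{h+1}(g,g)&=\ME(g,\pi_g,h),\label{eq:zb}\\
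\Delta(g')-z_h(g',g')&=\Delta(g)-z_h(f,g).\label{eq:zc}
\end{align}
The first holds because $V_{f^*}$ is the optimal value function, and the second is immediate from the definitions. In the third, both sides equal $U-\E_{\pi_g}[\sum_{k<h}r_k+V_f(x_h)]$.

Let $\MQ(g,h)$ be the following condition: $g\in\MF$ agrees with some member of $\MG$ on layers $h,\dots,H$, and $z_h(g,g)\ge\Delta(g)/2$. By Eq.~\eqref{eq:zb}, the inequality says that the Bellman errors of $g$ in these layers account for at least half of its shortfall.

\begin{lemma}\label{lem:iteration}
Under $\MZ$, each of the first $T$ iterations starts with $f^*\in\MG$ and with $\MQ(g,h)$ satisfied. If the iteration is completed, the following hold for the layer $h$ chosen at Line~\ref{line:layer}.
\begin{enumerate}[(a)]
\item If $u'\le5u$, then some $f$ in the current $\MG$ has $\ME(f,\pi_g,h)\ge30\sqrt M\theta u$, whereas every $f$ kept at Line~\ref{line:elim} has $|\ME(f,\pi_g,h)|\le10\theta u$.
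\item If $u'>5u$, then the output $g'$ of \Bisect{} has $\Delta(g')\ge2\max\{\Delta(g),\epsilon\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hypothesis $f^*$ passes Line~\ref{line:prune} by Eqs.~\eqref{eq:Z1} and \eqref{eq:za}. It passes Line~\ref{line:elim} by Eq.~\eqref{eq:Z2} and $e_{f^*}\equiv0$. At the start of a round, $g\in\MG$ and $z_1(g,g)=\Delta(g)$, so $\MQ(g,1)$ holds. We now assume $\MQ$ at the start of an iteration. We prove (a) and (b), and show that in case (b) the condition $\MQ$ holds again for the next iteration.

(a) Let $h_0$ be the value of $h$ before Line~\ref{line:layer}. By $\MQ(g,h_0)$ and Eq.~\eqref{eq:Z1}, the differences compared on that line sum to $\hat z_{h_0}(g)\ge\Delta(g)/2-\theta u\ge(1-3\theta)u/2$. There are at most $H$ of them. By Eqs.~\eqref{eq:Z1} and \eqref{eq:zb}, the chosen layer satisfies
\[
\ME(g,\pi_g,h)\ge\frac{(1-3\theta)u}{2H}-2\theta u\ge\frac u{3H}=30\sqrt M\theta u .
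\]
Since $h\ge h_0$, some $f\in\MG$ agrees with $g$ on layers $h,\dots,H$, and for this $f$ we have $\ME(f,\pi_g,h)=\ME(g,\pi_g,h)$. By Eq.~\eqref{eq:Z2}, every $f$ kept at Line~\ref{line:elim} has $|\ME(f,\pi_g,h)|\le2\theta u'\le10\theta u$.

(b) Here $g'=g\circ_hf$ for some $f\in\MG'$, and $g'\in\MF$ by Assumption~\ref{asmp:extra}. By Eqs.~\eqref{eq:Z2} and \eqref{eq:Z3},
\[
\Delta(g')\ge(1-\theta)u'/2\ge2.4\,u .
\]
This proves (b), because $\Delta(g)\le(1+\theta)u$ and $\epsilon<u$. Moreover, $f\in\MG'$ and Eq.~\eqref{eq:Z1} give $z_h(f,g)\ge-2\theta u$. By Eq.~\eqref{eq:zc},
\[
\Delta(g')-z_h(g',g')\le(1+3\theta)u\le\Delta(g')/2 ,
\]
so $\MQ(g',h)$ holds.
\end{proof}

\paragraph{Bounding the number of iterations.} The Bellman rank enters only through the next lemma, which is proved in Appendix~\ref{app:volume}.

\begin{lemma}\label{lem:volume}
Let $C\ge1$, and let $v_1,\dots,v_K,w_1,\dots,w_K\in\R^M$ satisfy $\|v_i\|_2\|w_j\|_2\le C$ for all $i,j$. Suppose that $|\langle v_j,w_j\rangle|\ge3\sqrt M$ for all $j$, and that $|\langle v_i,w_j\rangle|\le1$ for all $i<j$. Then $K\le2M\ln C$.
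\end{lemma}

\begin{lemma}\label{lem:count}
Under $\MZ$, fewer than $T$ iterations are completed.
\end{lemma}
\begin{proof}
Suppose not, and consider the first $T$ iterations. Fix $h$, and list in order those that end a round with chosen layer $h$. For the $j$-th of them, let $g_j,u_j$ be the values of $g,u$, and let $f_j$ be the hypothesis with large error given by Lemma~\ref{lem:iteration}(a). Put
\[
v_j:=\nu_h(g_j)/(10\theta u_j),\qquad w_j:=\xi_h(f_j).
\]
Each $f_j$ survived all earlier eliminations. So, by Lemma~\ref{lem:iteration}(a), these vectors satisfy the conditions of Lemma~\ref{lem:volume} with $C=\zeta/(10\theta\epsilon)\le9P$. Summing over $h$, at most $N:=2MH\ln(9P)$ of the $T$ iterations end a round.

All other iterations call \Bisect, and they lie in at most $N+1$ rounds. By Lemma~\ref{lem:iteration}(b), after $j$ such calls in one round we have $2^j\epsilon\le\Delta(g)\le1$. Hence $T\le N+(N+1)\log_2(1/\epsilon)$, which contradicts the definition of $T$.
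\end{proof}

\paragraph{Regret for \textsf{SLE}.} It remains to add up the budgets.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asmp:real}, \ref{asmp:rank} and \ref{asmp:extra} hold, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, the regret of $\textsf{SLE}(\epsilon,\delta)$ over $n$ episodes is
\begin{equation}\label{eq:main}
O\big(MH(MAH^2+s^3)\ln^2(P)\ln(P|\MF|/\delta)/\epsilon+n\epsilon\big).
\end{equation}
In particular, it is $O\big(M^2AH^3\ln^2(P)\ln^3(|\MF|)\ln(P/\delta)/\epsilon+n\epsilon\big)$, and Theorem~\ref{thm:ave} follows.
\end{theorem}
\begin{proof}
Assume $\MZ$, and let $U^{(i)}$ be the target in force during episode $i$. By Lemma~\ref{lem:count}, at most $T$ iterations are started. By Lemma~\ref{lem:iteration}, $f^*\in\MG$ throughout, so $U^{(i)}\ge R(\pi^*)$. A session with budget $b$ that plays $m$ episodes, finished or not, contributes at most $m\epsilon+b+1$ to $\sum_i(U^{(i)}-G^{(i)})$. An iteration has at most two sessions with budget $B$ and at most $2s$ with budget $B'$. Together with Eq.~\eqref{eq:Z4}, this gives
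\begin{align*}
\sum_{i=1}^n\big(R(\pi^*)-R(\pi^{(i)})\big)
&\le\sum_{i=1}^n\big(U^{(i)}-G^{(i)}\big)+\sum_{i=1}^n\big(G^{(i)}-R(\pi^{(i)})\big)\\
&\le2n\epsilon+2T\big(B+1+s(B'+1)\big)+\ell/\epsilon .
\end{align*}
Eq.~\eqref{eq:main} follows because $T\lesssim MH\ln^2P$ and $\ell\lesssim\ln(P|\MF|/\delta)$.

For the second form, put $d=\ln|\MF|$ and $\ell_0=\ln(P/\delta)$. Since $d+\ell_0\lesssim d^3\ell_0$ and $s\lesssim d$, we only need $s^3d\lesssim Ad^3\ell_0$. We have $s\lesssim\ln(B/\epsilon)\lesssim\max\{A\ell_0,\ln(1+d)\}$. If the maximum is $A\ell_0$, then $s^3d\lesssim d^3s\lesssim Ad^3\ell_0$. Otherwise $s^3\lesssim d$, which also suffices.
\end{proof}

\begin{corollary}\label{cor:main}
With $\delta=1/(2n)$ and $\epsilon=\min\{1/2,\sqrt{M^2AH^3\ln|\MF|/n}\}$, the expected regret of \textsf{SLE} over $n$ episodes is
\[
\tilde O\Big(\sqrt{M^2AH^3n\ln|\MF|}\Big).
\]
\end{corollary}
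\begin{proof}
If $\epsilon=1/2$, the trivial bound $n$ suffices. Otherwise $\ln|\MF|\le n$, so $s=\tilde O(1)$, and we apply Eq.~\eqref{eq:main}. The failure event contributes at most $n\delta\le1$.
\end{proof}

\section{Conclusion}

We have given a short proof of the $\sqrt n$ regret bound of \cite{ave}, with better dependence on $H$ and $\ln|\MF|$. Once every experiment stops at a fixed shortfall, the proof needs only two facts: an iteration either doubles the shortfall or ends in an elimination, and there are few eliminations. We have not treated the separate extension to infinite classes in \cite[Sec.~6]{ave}. Like \textsf{OLIVE} and \textsf{AVE}, our algorithm enumerates $\MF$, so it is not computationally efficient for large classes.

\appendix

\section{The volumetric argument}\label{app:volume}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Rescale the two families by reciprocal factors so that $\max_j\|w_j\|_2=1$. Then $\|v_i\|_2\le C$ for all $i$. Define
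\[
\Sigma_0:=I,\qquad\Sigma_j:=\frac{M\Sigma_{j-1}+v_jv_j^\top}{M+1}.
\]
The matrix $\Sigma_{j-1}$ is positive definite, and it is a convex combination of $I$ and the $v_iv_i^\top$ with $i<j$. Hence $w_j^\top\Sigma_{j-1}w_j\le1$, and Cauchy--Schwarz gives $v_j^\top\Sigma_{j-1}^{-1}v_j\ge\langle v_j,w_j\rangle^2\ge9M$. Therefore
\[
\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=\Big(\frac M{M+1}\Big)^M\Big(1+\frac{v_j^\top\Sigma_{j-1}^{-1}v_j}M\Big)\ge\frac{10}e\ge e .
\]
By convexity again, $\Sigma_K\preceq C^2I$. Thus $e^K\le\det\Sigma_K\le C^{2M}$.
\end{proof}

\section{Probabilistic tools}\label{app:prob}

Lemma~\ref{lem:freedman} is a time-uniform Freedman-type inequality; compare \cite[Theorem~1]{exp4p}. We use Ville's maximal inequality: a nonnegative supermartingale that starts at $1$ ever reaches $c>0$ with probability at most $1/c$.

\begin{proof}[Proof of Lemma~\ref{lem:freedman}]
For $|y|\le1$ we have $e^y\le1+y+y^2$. So $\E_ie^{\lambda Y_i}\le\exp(\lambda\E_iY_i+\lambda^2\E_iY_i^2)$, and
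\[
\exp\Big(\lambda\sum_{i=1}^m(Y_i-\E_iY_i)-\lambda^2\sum_{i=1}^m\E_iY_i^2\Big),\qquad m\ge0,
\]
is a nonnegative supermartingale that starts at $1$. With probability at least $1-e^{-\ell}$ it stays below $e^\ell$ for all $m$. Taking logarithms gives the upper bound, and replacing $Y_i$ by $-Y_i$ gives the lower bound.
\end{proof}

\end{document}
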